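# Verifying Sound Abstractions Beyond Unit Effects: A Quadratic Threshold on Domains of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized planning problems are often abstracted into qualitative numerical planning (QNP) problems whose variables stand for counting terms. Cui, Kuang and Liu gave a sufficient condition for the soundness of such an abstraction when variables change by ±1. In this paper, we ask how large the changes may be before soundness becomes undecidable. We consider finite states of bounded treewidth, monadic second-order (MSO) formulas, iteration-free refinements, and soundness relative to state constraints. We first show that a nonzero integer-weighted tree automaton grows either exponentially or as Θ(N^d) for a computable integer d. In the latter case it is an integer combination of MSO counting terms with at most d variables. Then we deduce that soundness is decidable whenever the qualitative effects are subquadratic in the number of objects, whatever the arity of the counting terms. This hypothesis is itself decidable. Finally, we show that with quadratic effects soundness is undecidable, already for the two-action abstraction for clearing a block in a blocks world with seven colours.

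## 1 Introduction

A generalized plan must be correct on infinitely many instances. A common way to obtain one is to abstract all instances into a single QNP [Srivastava et al., 2011], whose variables count objects or tuples, such as the blocks above a given block. If the abstraction is sound, its solutions refine to solutions of the original problem [Bonet and Geffner, 2018; Cui et al., 2021].

Abstractions can be sound by construction for special domains [Dong et al., 2025], but those learned from samples [Bonet et al., 2019] or proposed by language models [Cui et al., 2026] need to be checked. Cui et al. [2022; 2023] developed an automatic method for doing so. They replace reachability by state constraints, exclude iteration from refinements, and restrict numerical effects to ±1. An increment is then verified by proving that one object enters the counted set and none leaves. QNPs, however, allow changes of any size. How far can the restriction to ±1 be relaxed?

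The difficulty is cancellation. An effect is a difference of two counts, and it can be small although many tuples enter and leave. Comparisons of *unary* counts are decidable on structures of bounded treewidth [Klaedtke and Rueß, 2003; Herrmann et al., 2024], so we need to know when a difference of counts of tuples can be rewritten with fewer variables. On words, the number of variables needed equals the degree of growth [Schützenberger, 1962], and Colcombet et al. [2023] made this effective. On trees, Gallot et al. [2026], building on work of Paul, proved the corresponding results for nonnegative weights, where nothing cancels. We need trees and cancellation together, and we know of no earlier result covering both.

In this paper, we first prove the growth theorem for integer-weighted tree automata (Theorem 1). We then apply it to MSO-definable planning problems with finite states of bounded treewidth and iteration-free refinements. The largest effect of an action on a counting term is either zero or Θ(N^d) for a computable integer d (Theorem 2). Soundness relative to state constraints is decidable if d ≤ 1 for all qualitative effects (Theorem 3), and undecidable if d = 2 is allowed (Theorem 4).

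## 2 Preliminaries

### 2.1 Planning Problems and Their Abstractions

A *state* is a finite nonempty structure over a finite vocabulary of predicates and constants. Formulas are in MSO, which contains first-order logic with transitive closure over single objects. A *counting term* #x̄.φ denotes the number of tuples x̄ satisfying φ. If x̄ is empty, its value is 0 or 1. Counting terms are not nested in formulas.

A low-level (LL) problem consists of:

- precondition and successor state axioms [Reiter, 2001] for finitely many action types with object parameters;
- an initial condition and a goal;
- a state constraint D_sc and a number w.

Actions do not change the set of objects. A state is *legal* if it satisfies D_sc and has treewidth at most w. For the blocks world and for linked lists, w = 1 suffices.

A high-level (HL) problem is a QNP. It has propositions and numerical variables. Its initial condition, goal and action preconditions are conjunctions of propositional literals and atoms n = 0 or n > 0. Each action o may set some propositions, and it *declares* an effect on each variable n. The declaration is either *qualitative* (n↑ or n↓) or *exact* (a given integer). A variable that o does not mention has exact effect 0. Cui et al. [2022] treat exact effects ±1.

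A *refinement mapping* m sends each proposition to a sentence, each variable to a closed counting term, and each action to a closed iteration-free Golog program. Such programs are built from actions and tests by sequence, choice, and choice of an object (π). The *effect* of an execution of m(o) on n is the value of m(n) afterwards minus its value before.

The following definition states the verification tasks of Cui et al. [2022] semantically, over finite states, and admits qualitative effects.

**Definition 1.** The abstraction is *sound relative to the state constraint* (for short, *sound*) if in every legal state:

1. the LL initial condition implies the mapped HL initial condition, and the mapped HL goal implies the LL goal;
2. for each o, the program m(o) has an execution iff the mapped precondition of o holds;
3. each execution of m(o) changes the mapped propositions as o prescribes;
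4. each execution of m(o) has the declared effect on each variable: positive for n↑, negative for n↓, and the given integer otherwise.

We write e_{o,n}(N) for the largest absolute effect of m(o) on n from a legal state with at most N objects. Throughout, the maximum of the empty set is 0.

**Example 1.** In *ClearA*, block A is on the table and must be cleared. The action unstack(x,y) lifts a clear block x from y with an empty hand, and mt(x) puts the held block on the table. Initially the hand is empty and A is not clear. The QNP has initial condition ¬H ∧ n > 0, goal n = 0, and actions

pickabove: ⟨¬H ∧ n > 0; H, n↓⟩,  putaside: ⟨H; ¬H⟩.

We take m(H) = ∃x.holding(x) and

m(pickabove) = πx,y. on⁺(x,A)?; unstack(x,y),  m(putaside) = πx. mt(x).

Let h be the number of blocks above A. The usual choice is m(n) = #x.on⁺(x,A) = h. Another sound choice is

m(n) = #(x,y,z). clear(x) ∧ on⁺(x,A) ∧ on⁺(y,z) ∧ on\*(z,A),

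with value h(h+1)/2. Under pickabove, *all* counted triples leave and h(h−1)/2 new ones enter. Quadratically many triples change, but the effect is only −h.

### 2.2 Regression

We use regression in the following standard form.

**Proposition 1.** For each closed iteration-free program one can compute finitely many *branches*. A branch b has object parameters ȳ, a guard γ_b(ȳ), and a formula θ_{b,P}(x̄,ȳ) for each predicate P. The program can lead from S to S′ iff, for some b and some values of ȳ satisfying γ_b in S, the formulas θ_{b,P} define in S the predicates of S′.

*Proof.* We use induction on programs, allowing free variables. An action or a test has one branch, given by its axioms or its formula. Choice takes the union of the branches, and π adds a parameter. For a sequence, take each pair of branches with their parameters renamed apart, substitute the formulas θ of the first into the second, and conjoin the guards. ∎

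We write φ^b for the result of substituting the formulas θ_{b,P} into φ.

### 2.3 Trees and Counting

Trees are finite terms over a finite ranked alphabet Γ, and ϱ ≥ 2 is a bound on the ranks. A *context* is a tree with one hole at a leaf. Contexts form a monoid under CD = C[D], whose identity is the empty context.

A function f from trees to ℤ is *recognizable* if it is computed by an integer-weighted tree automaton. That is, each letter a of rank r has a multilinear map μ_a: (ℤ^s)^r → ℤ^s, a tree t evaluates to a vector μ(t), and f(t) = λμ(t) for an integer linear form λ. A context C then evaluates to an integer matrix μ(C). The *growth* of f is

g_f(N) = max{|f(t)| : t has at most N nodes}.

Let 𝒫_k be the set of integer linear combinations of counting terms on trees with at most k counted variables, and let 𝒫_{−1} = {0}. Clearly f ∈ 𝒫_k implies g_f = O(N^k).

We use the following known facts. For (F1)–(F3), see Courcelle and Engelfriet [2012].

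**(F1)** An MSO formula on trees can be compiled into a complete deterministic bottom-up automaton, which reads the tree with the values of the free variables flagged. Hence validity is decidable. Conversely, the state of such an automaton at a node is MSO-definable.

**(F2)** Suppose that a structure is defined by MSO formulas, possibly with parameters, on a bounded number of copies of a tree. Then formulas about the structure translate effectively into formulas about the tree. A counting term with k variables becomes a sum of counting terms with k variables, one for each assignment of copies to the variables.

**(F3)** Given a vocabulary and w, one can compute an MSO-definable set of trees, called *codes*, and MSO formulas that define a structure of treewidth at most w on a subset of the nodes of each code. Every structure of treewidth at most w with N objects has a code of size O(N).

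**(F4)** Equality of recognizable functions is decidable [Seidl, 1990].

Functions in 𝒫_k are effectively recognizable: for a counting term, let coordinate q of μ(t) be the number of ways to flag t so that the automaton of (F1) reaches state q.

## 3 Characterization of Growth

In this section, we show that the degree of growth of a recognizable function is the number of variables needed to count it. The guiding idea is the classical description of polynomials by vanishing finite differences.

A *k-pattern* is a tree p that contains each of k new unary letters, its *sites*, exactly once. We write p[C₁,…,C_k] for the result of substituting contexts for the sites. We extend f(p[·,…,·]) multilinearly to formal integer combinations of contexts.

**Definition 2.** Let R be a set of pairs of contexts. An *R-difference* is a formal difference C − D with (C,D) ∈ R. A function f is *(R,k)-flat* if f(p[δ₁,…,δ_k]) = 0 for all k-patterns p and all R-differences δ₁,…,δ_k. In particular, (R,0)-flat means identically zero.

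A *type map* is a morphism τ from the monoid of contexts to a finite monoid. We write ker τ for the set of pairs (C,D) with τ(C) = τ(D).

**Proposition 2.** Given f ∈ 𝒫_k, one can compute a type map τ such that f is (ker τ, k+1)-flat.

*Proof.* By taking products of type maps, it suffices to treat one term #x̄.φ. Let τ(C) be the state transformation that C, with no flags, induces in the automaton for φ.

Fix a (k+1)-pattern p. Split the count on p[C₁,…,C_{k+1}] into summands according to where each variable lies: in p itself or in a specified C_i. For each summand, some C_i receives no variable, so the summand depends on C_i only through τ(C_i). It therefore vanishes when site i holds a (ker τ)-difference. ∎

We next single out differences that can be pumped.

**Definition 3.** A *τ-rule* is a pair (XYZ, XZ), where X, Y, Z are contexts, Y is nonempty, τ(XY) = τ(X), and τ(YZ) = τ(Z).

The next proposition says that one nonzero k-fold difference of rules forces growth of degree k. Pumping several factors at once is also the source of the lower bound for words [Colcombet et al., 2023].

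**Proposition 3.** Let R be a set of τ-rules. If f is (ker τ, k+1)-flat but not (R,k)-flat, then g_f = Ω(N^k).

*Proof.* Choose p and δ_i = X_iY_iZ_i − X_iZ_i with f(p[δ₁,…,δ_k]) = c ≠ 0. For ℓ ≥ 1, put δ_i^{(ℓ)} = X_iY_i^ℓZ_i − X_iZ_i. This is a (ker τ)-difference, and telescoping gives

$$\delta_i^{(\ell)}=\ell\,\delta_i+\sum_{j=0}^{\ell-1}(X_iY_i^j-X_i)(Y_iZ_i-Z_i).$$

Each term of the sum is a product of two (ker τ)-differences. Placing it at site i amounts to splitting that site into two. By (k+1)-flatness, it contributes zero whenever the other sites hold (ker τ)-differences. Applying this at one site after another, we get

$$f\big(p[\delta_1^{(\ell)},\dots,\delta_k^{(\ell)}]\big)=c\,\ell^k .$$

The left side is a signed sum of 2^k values of f on trees of size O(ℓ). One of these has absolute value at least ℓ^k/2^k. Since g_f is nondecreasing, the claim follows. ∎

For the upper bound, we use rules to shrink trees. The induction needs trees with several holes. Given a finite set Ω of new constants, called *marks*, an *Ω-tree* is a tree over Γ ∪ Ω in which each mark occurs at most once. For functions on Ω-trees, Definition 2 is read with patterns that contain each mark at most once. Rules never contain marks.

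A set R of τ-rules *rewrites* p[C] to p[D] for every 1-pattern p and (C,D) ∈ R. Rewriting decreases size and preserves the set of marks that occur. A tree is *irreducible* if it cannot be rewritten.

**Proposition 4.** Given τ, one can compute a finite set R_τ of τ-rules such that, for every finite Ω, only finitely many Ω-trees are irreducible.

*Proof.* Let L be the square of the size of the monoid. Consider a product C₁⋯C_L of nonempty contexts. Among the L+1 pairs

(τ(C₁⋯C_i), τ(C_{i+1}⋯C_L)), 0 ≤ i ≤ L,

two coincide. Cutting the product at these two places shows that it is the left side of a τ-rule.

Call a context *small* if its hole is a child of the root and the subtrees at the other children have height less than L. Let R_τ consist of all τ-rules whose left side is a product of L small contexts. This set is finite.

A tree of height exactly L without marks is a product of L small contexts applied to a leaf, as one sees by following a longest path. So in an irreducible Ω-tree, every subtree without marks has height less than L.

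Now follow the path from the root to a mark. Fewer than |Ω| of its nodes have another mark in a side subtree. The remaining inner nodes give small contexts, so no L of them are consecutive. Thus every mark has depth less than |Ω|L, and the whole tree has height less than (|Ω|+1)L. ∎

The following proposition is the main step. It reconstructs counting terms from flatness alone.

**Proposition 5.** For every finite Ω, each (R_τ,k)-flat function h from Ω-trees to ℤ agrees on Ω-trees with a function in 𝒫_{k−1}.

*Proof.* We use induction on k, for all Ω at once.

**Induction base.** If k = 0, then h = 0.

**Induction step.** Let k ≥ 1. For each Ω-tree u, fix an irreducible tree nf(u) to which u rewrites in zero or more steps. Define ρ bottom-up by

ρ(a(t₁,…,t_r)) = nf(a(ρ(t₁),…,ρ(t_r))).

By Proposition 4, ρ has finitely many values, so it is computed by a finite automaton.

Let v be a node of t with subtree a(t₁,…,t_r), and put u_v = a(ρ(t₁),…,ρ(t_r)). The trees u_v range over a finite set U that does not depend on t. Let ∘ be a fresh mark. Obtain K_v from t by replacing the subtree at v with ∘, and replacing the subtree t′ at each left sibling of v, or of an ancestor of v, with ρ(t′). We write K[u] for the substitution of u for ∘.

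Now process the nodes of t in left-to-right postorder, applying nf to the current subtree at each node. This transforms t into ρ(t), and the step at v changes K_v[u_v] into K_v[nf(u_v)]. Hence

$$h(t)=h(\rho(t))+\sum_{u\in U}\ \sum_{v\,:\,u_v=u}h_u(K_v),\tag{1}$$

where h_u(K) = h(K[u]) − h(K[nf(u)]). We set h_u(K) = 0 if the (Ω ∪ {∘})-tree K lacks ∘ or shares a mark with u.

We claim that h_u is (R_τ,k−1)-flat. Let p be a (k−1)-pattern and δ₁,…,δ_{k−1} be R_τ-differences. If p lacks ∘ or shares a mark with u, all terms of h_u(p[δ₁,…,δ_{k−1}]) vanish. Otherwise, let the i-th rewriting step from u to nf(u) change q_i[C_i] into q_i[D_i]. Substituting the 1-pattern q_i for ∘ in p gives a k-pattern p_i, and

$$h_u(p[\delta_1,\dots,\delta_{k-1}])=\sum_i h(p_i[\delta_1,\dots,\delta_{k-1},C_i-D_i])=0 .$$

This proves the claim. By the induction hypothesis, h_u agrees with a function in 𝒫_{k−2}.

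The tree K_v is MSO-definable, with parameter v, on a bounded number of copies of t. Indeed, each replacement ρ(t′) has bounded size, is determined by the automaton state at the root of t′, and can be built from copies of that root. By (F2), h_u(K_v) is an integer combination of terms #x̄.ψ(x̄,v) on t, with at most k−2 variables x̄. The condition u_v = u is also MSO-definable. Summing such a term over v gives

#(v,x̄). [u_v = u ∧ ψ(x̄,v)],

which has at most k−1 variables. Finally, t ↦ h(ρ(t)) agrees with a function in 𝒫₀. So (1) gives the required representation. ∎

These propositions suffice for counting terms. To cover all recognizable functions, we adapt to trees the eigenvalue and trace arguments that are classical for words [Berstel and Reutenauer, 2011].

**Proposition 6.** Let f ≠ 0 be recognizable. Then g_f = 2^{Θ(N)}, or f is (ker τ,k)-flat for some type map τ and some k.

*Proof.* Let W be the rational span of the vectors μ(t). Put

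W₀ = {x ∈ W : λμ(C)x = 0 for all C},  V = W/W₀,  r = dim V ≥ 1.

Each context C induces a linear map M_C on V. All these maps preserve the lattice Λ that is the image of W ∩ ℤ^s in V.

*Case 1: some M_C has a complex eigenvalue of modulus greater than 1.* The vectors μ(t) span V, and the forms λμ(D) span its dual. So each entry of M_C^ℓ in a fixed basis is a fixed linear combination of finitely many values f(D_iC^ℓ[t_j]). These trees have size O(ℓ), and the norm of M_C^ℓ grows exponentially. Hence g_f = 2^{Ω(N)}. The bound 2^{O(N)} holds for every recognizable function.

*Case 2: there is no such eigenvalue.* Then the trace of each M_C is an integer in [−r,r]. Let τ(C) be μ(C) modulo 2r+1. Let 𝒜 be the rational algebra spanned by the maps M_C, and put

J = {B ∈ 𝒜 : tr(BB′) = 0 for all B′ ∈ 𝒜}.

This is an ideal. Its elements are nilpotent, since all their positive powers have trace zero. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously strictly triangularizable [Radjavi and Rosenthal, 2000]. Thus any product of r elements of J is zero.

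If τ(C) = τ(D), then M_C − M_D maps Λ into (2r+1)Λ. For every context K, the trace of (M_C − M_D)M_K is therefore a multiple of 2r+1 of absolute value at most 2r. Hence M_C − M_D ∈ J.

More generally, take a context that contains at least one site, and fill its sites with (ker τ)-differences. The induced map lies in J. To see this, pair the terms that differ only at one chosen site. By multilinearity, the two contexts of a pair have the same type.

A pattern with j ≥ 2 sites can be written as a context containing a site, applied to a pattern with at least j/ϱ sites. Indeed, take the deepest node whose subtree contains all sites, and cut above its child with the most sites. Either that node is itself a site, or another of its children contains one.

Starting from k = ϱ^r sites, we can cut r times. So for (ker τ)-differences δ_i, we have f(p[δ₁,…,δ_k]) = λB₁⋯B_r x for some x ∈ V and B₁,…,B_r ∈ J. This value is zero. ∎

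**Theorem 1 (Growth).** Let f ≠ 0 be a recognizable function from trees to ℤ. Exactly one of the following holds:

1. g_f = 2^{Θ(N)};
2. for some integer d ≥ 0, g_f = Θ(N^d) and f ∈ 𝒫_d.

One can decide which case holds, and in the second case compute d and a representation of f in 𝒫_d.

*Proof.* In Case 1 of Proposition 6, the growth is exponential. In Case 2, since R_τ ⊆ ker τ, Proposition 5 puts f in some 𝒫_k. The space V and the maps M_C are computable by linear algebra. So we can search in parallel for a context as in Case 1 and for a representation in some 𝒫_k, testing candidates by (F4). Exactly one search succeeds.

Suppose that f ∈ 𝒫_k, and take τ from Proposition 2. If f is (R_τ,k)-flat, then f ∈ 𝒫_{k−1} by Proposition 5. Otherwise g_f = Θ(N^k) by Proposition 3, and f ∉ 𝒫_{k−1}. We search in parallel for a representation in 𝒫_{k−1} and for a pattern and rules that violate flatness. Again exactly one search succeeds. In the first case we continue with k−1, and in the second we return d = k. Since f ≠ 0, this stops with d ≥ 0. ∎

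## 4 Verification Theory

In this section, the input is an LL problem, a QNP and a refinement mapping as in Section 2.1. We first express effects as functions on trees.

Fix an action o, a branch b of m(o), and a variable n with m(n) = #x̄.φ. Extend the alphabet of (F3) by flags for the parameters of b. Let ok_b be the sentence saying that:

- the tree codes a legal state;
- each parameter flags exactly one node, which is an object;
- the guard γ_b holds of these objects.

Using (F2), and letting x̄ range over objects, define

$$f_b=\#\bar x.(ok_b\wedge\varphi^b)-\#\bar x.(ok_b\wedge\varphi).$$

On a tree satisfying ok_b, this is the effect of the coded execution. On other trees it is zero.

The following theorem says that the size of an effect determines how many variables are needed to count it.

**Theorem 2 (Degree of an effect).** Either e_{o,n} is identically zero, or e_{o,n} = Θ(N^d) for an integer d ≥ 0 and every f_b lies in 𝒫_d. The case, the integer d and these representations are computable.

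*Proof.* By Proposition 1 and (F3), there is a constant c such that

max_b g_{f_b}(N) ≤ e_{o,n}(N) ≤ max_b g_{f_b}(cN).

Each f_b is recognizable and polynomially bounded. Test each for zero by (F4), apply Theorem 1 to the nonzero ones, and take the largest degree. ∎

In particular, no effect has size Θ(log N) or Θ(N^{3/2}). If an effect is bounded, then each condition f_b = c is an MSO sentence on codes, with no counting left in it.

**Theorem 3 (Subquadratic effects).** It is decidable whether e_{o,n} = o(N²) for all pairs (o,n) with a qualitative declaration. For inputs with this property, soundness is decidable. In particular, soundness is decidable when all declarations are exact.

*Proof.* The first claim follows from Theorem 2. For the second, we check the items of Definition 1.

*Items 1–3.* The atom n > 0 maps to the sentence ∃x̄.φ. By Proposition 1, these items therefore assert that certain MSO sentences hold in all legal states. This is decidable by (F1)–(F3).

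*Item 4, exact declarations.* The effect is always c iff, for every b, the function f_b equals c times the indicator of ok_b. This is decidable by (F4).

*Item 4, qualitative declarations.* By Theorem 2, we can compute a representation

f_b = Σ_i c_i · #x.ψ_i(x),

where a term with no variables is counted at the root. Add to the label of each node the set of those i for which it satisfies ψ_i. By (F1), the correctly labelled trees satisfying ok_b form a regular set. Written in prefix notation, they form a context-free language. By Parikh's theorem [Parikh, 1966], the set of their vectors of letter counts is effectively definable in Presburger arithmetic. The value of f_b is a linear function of this vector. Hence we can decide whether it is always positive, or always negative. ∎

The last step is the usual argument for unary cardinality constraints [Klaedtke and Rueß, 2003]. Theorem 1 is what makes it available for counting terms of every arity.

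**Example 1 cont'd.** For the term that counts triples, pickabove has degree 1. Its effect equals −#x.on⁺(x,A), so the declaration n↓ becomes a statement about a unary count.

## 5 Undecidability for Quadratic Effects

We now show that o(N²) in Theorem 3 cannot be replaced by O(N²). We keep the QNP of Example 1 and the refinements of H, pickabove and putaside. Each block has one of seven static colours a₁, b₁, a₂, b₂, c, s, e. The legal states are the finite blocks world states with A on the table. Only m(n) varies.

The proof turns equations into one inequality by a sum of squares, a standard device also used for subword counts [Seki, 2012].

**Theorem 4 (Quadratic effects).** Given a first-order formula φ(x,y) over on⁺, A and the colours, it is undecidable whether the abstraction of *ClearA* with m(n) = #(x,y).φ is sound. All effects in these instances are O(N²).

*Proof.* The bound holds because 0 ≤ m(n) ≤ N². We reduce from the halting problem for two-counter machines started with zero counters [Minsky, 1967]. Assume that the initial and halting control states differ, and number the transitions 1, 2, …. Each transition has a source, a target, and one operation for each counter j ∈ {1,2}.

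**Step 1: Coding runs.** We associate a language with each operation on counter j:

| Operation | Language |
|---|---|
| leave unchanged | (a_j b_j)\* |
| increment | (a_j b_j)\* b_j |
| decrement | (a_j b_j)\* a_j |
| test for zero | the empty word |

The number of a_j's is the value before the operation, and the number of b_j's is the value after it.

A *segment* for transition i is a word c^i v₁v₂ s, where v_j is in the language of its operation on counter j. A *transcript* is a nonempty sequence of segments whose transitions form a path from the initial to the halting control state, and whose first segment contains neither a₁ nor a₂. Transcripts are first-order definable from the order of positions, because segments are delimited by s and the four languages are first-order definable.

For each counter j and each two consecutive segments, form a *group* consisting of the b_j's of the first and the a_j's of the second. Distinct groups are disjoint. Let β_g and α_g be the numbers of these two letters in group g, and put

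D(u) = Σ_g (α_g − β_g)².

A transcript u describes a run iff D(u) = 0. So the machine halts iff some transcript has D(u) = 0.

**Step 2: The counting term.** Let σ be the word of colours above A, read upwards. Call σ *closed* if σ = u e v for a transcript u. Since transcripts contain no e, this u is unique. Call a block above A a *token* if its colour is a₁, b₁, a₂ or b₂. Let φ(x,y) hold in exactly the following two cases:

1. x = A and y is above A, unless σ is closed and y is its first e.
2. x and y are tokens, and exactly one of these conditions holds:
   - they have different colours;
   - σ is closed and they lie in the same group of u.

This is first-order over on⁺, A and the colours.

Let q(σ) be the number of ordered pairs of tokens with different colours. If σ is closed, then compared with q(σ), each group g loses 2α_gβ_g pairs and gains α_g² + β_g² pairs. Therefore

$$m(n)=\begin{cases}|\sigma|+q(\sigma)&\text{if }\sigma\text{ is not closed},\\ |\sigma|-1+q(\sigma)+D(u)&\text{if }\sigma=u\,e\,v\text{ is closed}.\end{cases}$$

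**Step 3: Soundness.** A closed word has length at least 2, so m(n) > 0 iff some block is above A. Hence Items 1–3 of Definition 1 hold. The action putaside does not change σ, so it has effect 0.

The action pickabove deletes the last letter of σ. If σ = u e for a transcript u, its effect is −D(u). In every other case, the words before and after are either both not closed or both closed with the same u. Since deleting a letter cannot increase q, the effect is then at most −1.

Thus the abstraction is sound iff D(u) > 0 for every transcript u, that is, iff the machine does not halt. ∎

When the machine halts, the violation occurs in an initial state, namely a single tower spelling u e above A. So Theorem 4 also holds if Definition 1 is imposed only on reachable states. It also follows that no computable function of φ bounds the size of a smallest violating instance.

## 6 Conclusion

We asked how far the restriction to unit effects in the verification of QNP abstractions can be relaxed. For MSO-definable problems with finite states of bounded treewidth and iteration-free refinements, soundness relative to state constraints is decidable for subquadratic qualitative effects and undecidable for quadratic ones. The positive result rests on a growth theorem for integer-weighted tree automata, which extends the known theorems for words and for nonnegative weights. Our procedure uses the translation of MSO into automata and exhaustive search, and we make no claim about its efficiency. It would be interesting to find feature languages for which degrees can be computed efficiently, and to treat refinements with restricted forms of iteration.
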